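# The Least Number of Models for Monotone Structured-Surrogate Parameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured-surrogate double-model selection chooses a Tikhonov parameter so that the reconstructions from a model and a perturbed copy disagree by a prescribed amount. Ideally, the disagreement decreases for all data and responds to every nonzero frequency. The least number of perturbations that achieves both is determined for periodic deblurring, with real finite-stencil convolutions that preserve constants as perturbations. For grayscale images in $d$ dimensions it is $d$. Thus no double model of this kind suffices in the plane, while a triple model does. For the identity penalty and a normalized blur, every smaller family that responds to all nonzero frequencies has a monotonicity threshold of at least $3$ in the fine-grid limit. For $d\ge2$ and $q\ge2$ equally blurred channels, the least number is one for even $q$ and two for odd $q$. If the perturbation must also control the full image gradient, a double model exists exactly when $d$ is at most an explicit Radon–Hurwitz bound in $q$.

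## 1 Introduction

Let $b=Ax+\eta$ be a blurred and noisy image. For a forward matrix $B$, let $x_\lambda(B)$ be the minimum-norm minimizer of
$$
\|Bx-b\|_2^2+\lambda\|Lx\|_2^2,\qquad\lambda>0 .
$$
The discrepancy principle chooses $\lambda$ by solving a monotone equation, but it needs the noise level [7].

Double-model rules do without the noise level. Juvonen et al. [9] compare reconstructions on two grids half a pixel apart, and Wu and Siltanen [13] use a rotated grid. Both select $\lambda$ by a prescribed level of agreement, and rely on the agreement improving with $\lambda$. Español, Juvonen, Siltanen, Trombini and Wu [8] combine this idea with operator approximation [6]. Their Structured-Surrogate Double-Model (SSDM) rule replaces $A$ by a periodic surrogate $\widetilde A$, chooses a perturbation $S$, and solves
$$
\|x_\lambda(\widetilde A)-x_\lambda(\widetilde AS)\|_2=\tau\|b\|_2
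$$
for a target $\tau$. They show that this equation can have several roots.

The two perturbations studied in [8] have opposite shortcomings. The bilinear half-pixel shift responds to every nonzero frequency. On the square grids of [8], however, its discrepancy is guaranteed to decrease only beyond $\lambda\approx3$, whereas the selected parameters are at most $0.12$. Uniqueness is therefore certified separately for each image. The pure-phase shift needs no certificate, but its multiplier equals $1$ along the anti-diagonal. Stripes at those frequencies can be amplified arbitrarily without changing the discrepancy.

We ask whether a better perturbation can avoid both shortcomings and, if not, how many perturbations are needed together. We call a family of perturbations *monotone* if its discrepancy never increases, for any data. We call it *faithful* if it responds to every nonzero frequency, and *elliptic* if it controls the whole gradient. Our results are the following.

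- For grayscale images, the $d$ half-pixel shifts along the axes are monotone and elliptic (Corollary 3.3). No smaller family is both monotone and faithful, and the conflict has a quantitative form on a single grid (Theorem 4.2).
- The threshold $3$ does not come from bilinear interpolation. For $L=I$ and a normalized nonnegative blur, it is the fine-grid threshold of every faithful grayscale family of fewer than $d$ contractions (Theorem 4.3).
- For $d\ge2$ and $q\ge2$ channels, the least size of a monotone faithful family depends only on the parity of $q$ (Theorem 5.1).
- Monotone elliptic double models are classified by Radon–Hurwitz numbers. The least size of a monotone elliptic family is determined to within one for all $d$ and $q$ (Theorem 5.3).

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $q=1$ (grayscale) | 1 / 1 | 2 / 2 | 3 / 3 | 4 / 4 |
| $q=2$ | 1 / 1 | 1 / 1 | 1 / 2 | 1 / 2 |
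| $q=3$ (color) | 1 / 1 | 2 / 2 | 2 / 2 | 2 / 2 |
| $q=4$ | 1 / 1 | 1 / 1 | 1 / 1 | 1 / 2 |

*Table 1: Least number of perturbations in a monotone faithful / monotone elliptic family. The number of models is one larger.*

Throughout, perturbations are real finite-stencil convolutions that preserve constants. They may mix channels, while the surrogate and penalty act on each channel in the same way. The results concern the surrogate problem. They make no claim about accuracy after transfer to $A$.

The dip of a phase-aligned mode, and the role of phase in removing it, are due to [8]. The topological tools are the theorems of Borsuk [4], Adams [1], and Adams, Lax and Phillips [2, 3]. One construction borrows Wilson's lattice Dirac operator [12]. Nonsingular bilinear maps, whose symmetric variant appears in Section 5, also govern the minimal Korn inequalities of Cassese [5].

Section 2 sets up the problem, and Section 3 constructs monotone families. Section 4 treats grayscale images and Section 5 several channels. Two proofs are deferred to the appendix.

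## 2 The multiple-model framework

**Surrogate and penalty.** An image is a map $x:\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}\to\mathbb R^q$, with unitary Fourier transform $\widehat x$. Put $N:=\min_jn_j$. The *grid frequencies* are the $\omega\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $\omega_j\in2\pi\mathbb Z/n_j$.

The operators $\widetilde A$ and $L^*L$ are real scalar periodic convolutions, applied to each channel, with eigenvalues $\nu(\omega)$ and $\mu(\omega)$. We assume $\mu(\omega)>0$ for $\omega\ne0$ and write $a:=|\nu|$. With
$$
u_j:=\sin^2(\omega_j/2),\qquad u:=u_1+\dots+u_d,
$$
the forward-difference gradient satisfies $\|\nabla x\|_2^2=4\sum_\omega u(\omega)|\widehat x(\omega)|^2$.

**Perturbations.** A perturbation is a finite sum
$$
(Sx)(p)=\sum_{r\in\mathbb Z^d}K_r\,x(p-r),\qquad K_r\in\mathbb R^{q\times q},\qquad\sum_rK_r=I .
$$
It acts on every grid. Its symbol $\Gamma(\omega)=\sum_rK_re^{-ir\cdot\omega}$ satisfies
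$$
\Gamma(0)=I,\qquad\Gamma(-\omega)=\overline{\Gamma(\omega)}.\tag{1}
$$
We set $E:=\Gamma-I$. Preservation of constants excludes choices such as $S=0$, for which the discrepancy is just the norm of the reconstruction.

**The discrepancy.** For a family $S_1,\dots,S_m$ and data $b\ne0$, let $\widetilde x_\lambda:=x_\lambda(\widetilde A)$ and
$$
\Phi(\lambda):=\sum_{l=1}^m\|\widetilde x_\lambda-x_\lambda(\widetilde AS_l)\|_2^2,\qquad D:=\sqrt\Phi,\qquad D_b:=D/\|b\|_2 .
$$
Selection solves $D_b(\lambda)=\tau$. The case $m=q=1$ is SSDM. For $t>0$ and $v\in\mathbb C^q$, define
$$
\Delta_l(t,\omega):=\frac{I}{1+t}-(\Gamma_l^*\Gamma_l+tI)^{-1}\Gamma_l^*
=\frac{(\Gamma_l^*\Gamma_l+tI)^{-1}(\Gamma_l^*E_l-tE_l^*)}{1+t},\tag{2}
$$
$$
F(t,\omega,v):=\sum_l|\Delta_l(t,\omega)v|^2 .
$$
The following is the matrix form of [8, Proposition 3.3].

**Proposition 2.1 (Spectral representation).** *Summing over the grid frequencies $\omega\ne0$ with $a(\omega)>0$,*
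$$
\Phi(\lambda)=\sum_\omega a^{-2}F\bigl(\lambda\mu/a^2,\omega,\widehat b(\omega)\bigr).\tag{3}
$$

*Proof.* All reconstructions agree at $\omega=0$ and vanish where $a=0$. At the other frequencies, $x_\lambda(\widetilde AS_l)$ has coefficient $(a^2\Gamma_l^*\Gamma_l+\lambda\mu I)^{-1}\bar\nu\,\Gamma_l^*\widehat b$. Subtracting it from the coefficient of $\widetilde x_\lambda$ leaves $\bar\nu a^{-2}\Delta_l(\lambda\mu/a^2,\omega)\widehat b$. ∎

**Definition 2.2.** A frequency $\omega\in\mathbb T^d\setminus\{0\}$ is *blind* if $F(\cdot,\omega,v)\equiv0$ for some $v\ne0$. A family is

- *monotone* if $\Phi$ is nonincreasing on $(0,\infty)$ for every grid, surrogate, penalty and data;
- *faithful* if it has no blind frequency;
- *elliptic* if, for some $\kappa>0$, $\sum_l|E_l(\omega)^*v|^2\ge4\kappa^2u(\omega)|v|^2$ for all $\omega$ and $v$.

Ellipticity says that $\sum_l\|(I-S_l^*)x\|_2^2\ge\kappa^2\|\nabla x\|_2^2$ on all grids. It asks the directional roughness of [8, Proposition 5.3] to cover every direction.

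By (2), $F(\cdot,\omega,v)\equiv0$ forces $E_l^*v=0$ for all $l$. Elliptic families are therefore faithful. For $q=1$, a nonzero frequency is blind exactly when all multipliers equal $1$ there.

**Lemma 2.3 (Monotone families).** *For a monotone family, each $F(\cdot,\omega,v)$ either vanishes identically or is positive and strictly decreasing. If the family is also faithful and $\widetilde A^*b$ is not constant, every target $0<\tau<D_b(0+)$ has exactly one root.*

*Proof.* Take $\widetilde A=L=I$, a grid frequency $\omega\ne-\omega$, and $b(p)=\operatorname{Re}(ve^{ip\cdot\omega})$. By (1) and (3), $\Phi$ is a positive multiple of $F(\cdot,\omega,v)$. Such frequencies are dense as the grid varies, so $F(\cdot,\omega,v)$ is nonincreasing for every $\omega$. It is also rational and tends to zero at infinity, which gives the first claim.

If $\widetilde A^*b$ is not constant, some term of (3) has $\widehat b(\omega)\ne0$. For a faithful family, $\Phi$ then decreases strictly to zero. ∎

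## 3 Target matching without a certificate

### 3.1 One mode: multipliers that cannot dip

For a scalar multiplier $\gamma$, formula (2) becomes
$$
\delta(t,\gamma):=\frac1{1+t}-\frac{\bar\gamma}{|\gamma|^2+t}.
$$
Consider the region
$$
\mathcal G:=\{\gamma\in\mathbb C:\operatorname{Re}\gamma\le\min(1,|\gamma|^2)\}.
$$
It contains the circle $|\gamma-\frac12|=\frac12$ and the line $1+i\mathbb R$. A function $f$ is *completely monotone* if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. Sums and products of such functions are completely monotone.

**Lemma 3.1.** *If $\gamma\in\mathcal G$, then $|\delta(\cdot,\gamma)|^2$ is completely monotone on $(0,\infty)$, and*
$$
|\delta(t,\gamma)|\ge\frac{|1-\gamma|}{(1+t)\max(1,|\gamma|)} .
$$

*Proof.* The case $\gamma=0$ is clear. Otherwise write $\gamma=\rho e^{i\theta}$ and $r_0:=\min(\rho,1/\rho)$, so that $\cos\theta\le r_0$. With $\phi:=1/(1+t)$ and $\psi:=\rho/(\rho^2+t)$,
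$$
|\delta|^2=2(r_0-\cos\theta)\phi\psi+
\begin{cases}(\psi-r_0\phi)^2+(1-r_0^2)\phi^2,&\rho\le1,\\
(\phi-r_0\psi)^2+(1-r_0^2)\psi^2,&\rho>1.\end{cases}
$$
In the first case $\psi-r_0\phi=(1-\rho^2)\phi\psi$. In the second, $\phi-r_0\psi=(\rho-1/\rho)\phi\psi$. Thus $|\delta|^2$ is a polynomial with nonnegative coefficients in the completely monotone functions $\phi$ and $\psi$.

Next, $|\delta|=\phi\,|1-re^{-i\theta}|$, where $r=\psi/\phi$ lies between $\rho$ and $1/\rho$. The last modulus increases with $r$ for $r\ge\cos\theta$. It is therefore at least $|1-r_0e^{-i\theta}|=|1-\gamma|/\max(1,\rho)$. ∎

Call a family *admissible* if every $\Gamma_l(\omega)$ is normal with spectrum in $\mathcal G$.

**Proposition 3.2.** *For an admissible family, $\Phi$ is always completely monotone. A nonzero frequency is blind exactly when the $E_l(\omega)$ have a common nonzero kernel vector. With $M:=\max_{l,\omega}\|\Gamma_l(\omega)\|$,*
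$$
\Phi(\lambda)\ge M^{-2}\sum_l\|(I-S_l^*)\widetilde x_\lambda\|_2^2 .
$$

*Proof.* Diagonalize each $\Gamma_l(\omega)$ unitarily. By Lemma 3.1, $|\Delta_lv|^2$ is completely monotone and at least $M^{-2}(1+t)^{-2}|E_l^*v|^2$. It vanishes for $v\in\ker E_l=\ker E_l^*$. Now use (3) and the coefficient $\bar\nu a^{-2}(1+t)^{-1}\widehat b$ of $\widetilde x_\lambda$, where $t=\lambda\mu/a^2$. ∎

### 3.2 Half-pixel shifts along the axes

The *axis family* consists of the $d$ interpolations
$$
(S_jx)(p)=\tfrac12\bigl(x(p)+x(p-\mathbf e_j)\bigr).
$$
In the plane, the bilinear shift of [8] is $S_1S_2$. The axis family uses its two factors as separate perturbations.

**Corollary 3.3 (Axis family).** *The axis family is admissible and elliptic. If $\widetilde A^*b$ is not constant, every target $0<\tau<D_b(0+)$ has exactly one root $\lambda$, and*
$$
\|\nabla\widetilde x_\lambda\|_2\le2\tau\|b\|_2 .
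$$

*Proof.* The multiplier $\gamma_j=(1+e^{-i\omega_j})/2$ satisfies $\operatorname{Re}\gamma_j=|\gamma_j|^2=1-u_j$ and $|1-\gamma_j|^2=u_j$. Apply Proposition 3.2 with $M=1$, and then Lemma 2.3. ∎

For example, let $\widetilde A=L=I$ and $b(p)=\cos(\pi(p_1-p_2)/2)$ on a $4\times4$ grid. The pure-phase shift gives $D_b\equiv0$. The bilinear shift and the axis family give, respectively,
$$
D_b=\frac{|2\lambda-1|}{(1+\lambda)(1+4\lambda)},\qquad
D_b=\frac{\sqrt{1+(1+2\lambda)^{-2}}}{1+\lambda}.
$$
The first is the three-root curve of [8, Appendix A.1]. The second decreases strictly.

## 4 Grayscale images

Let $q=1$. By (1), the imaginary parts of the $m$ multipliers form an odd map $\mathbb R^d\to\mathbb R^m$. If $m<d$, they must vanish together at nonzero frequencies. Near the origin, such a frequency is either blind or has a discrepancy that dips and rises.

We use the Borsuk–Ulam theorem in the following form [4, 10]: *if $\Omega\subset\mathbb R^d$ is open and bounded, $0\in\Omega=-\Omega$, and $m<d$, then every continuous odd map $\partial\Omega\to\mathbb R^m$ has a zero.*

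### 4.1 One mode: nearly real multipliers

Write $\zeta(\omega):=(\gamma_l(\omega)-1)_{l=1}^m\in\mathbb C^m$ and $f_\omega(t):=F(t,\omega,1)^{1/2}$. For a grid frequency $\omega\ne0$ with $a(\omega)>0$, the sinusoid $b(p)=\cos(p\cdot\omega)$ has
$$
D_b(\lambda)=a^{-1}f_\omega(\lambda\mu/a^2).\tag{4}
$$

**Lemma 4.1.**

(i) *If $0<|\zeta|\le\frac18$ and $|\operatorname{Im}\zeta|\le|\zeta|/8$, then $f_\omega$ takes every value in a nonempty open interval at least three times.*

(ii) *As $\zeta\to0$ through nonzero real vectors, $f_\omega(t)/|\zeta|\to|1-t|/(1+t)^2$ for each $t>0$.*

*Proof.* By (2),
$$
\delta(t,\gamma_l)=\frac{\zeta_l-t\bar\zeta_l+|\zeta_l|^2}{(1+t)(|\gamma_l|^2+t)},
$$
which gives (ii). In (i), we have $\frac78\le|\gamma_l|\le\frac98$, and the vector $(|\zeta_l|^2)_l$ has norm at most $|\zeta|/8$. Also $\delta(0,\gamma_l)=\zeta_l/\gamma_l$, $|\zeta-\bar\zeta|\le|\zeta|/4$ and $|\zeta-3\bar\zeta|\ge2|\zeta|$. Hence
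$$
\frac{f_\omega(0)}{|\zeta|}\ge\frac89,\qquad
\frac{f_\omega(1)}{|\zeta|}\le\frac{3/8}{2(1+49/64)}=\frac{12}{113},\qquad
\frac{f_\omega(3)}{|\zeta|}\ge\frac{15/8}{4(3+81/64)}=\frac{10}{91}.
$$
Since $\frac{12}{113}<\frac{10}{91}$ and $f_\omega(t)\to0$ at infinity, $f_\omega/|\zeta|$ takes every value strictly between these two numbers in each of $(0,1)$, $(1,3)$ and $(3,\infty)$. ∎

### 4.2 Why fewer than $d$ perturbations cannot work

**Theorem 4.2 (Several roots or an almost blind frequency).** *Let $q=1$ and $m<d$, and let $\ell>0$ be a Lipschitz constant of $\zeta$. Fix $0<R\le\pi$ and a grid with*
$$
\varepsilon:=\pi\sqrt d\,\ell/N\le1/80 .
$$
*Fix a penalty, and a surrogate with $\nu\ne0$ at all grid frequencies with $|\omega|\le R+\pi\sqrt d/N$. Then at least one of the following holds.*

(a) *For some sinusoidal data, every target in a nonempty open interval has at least three roots.*

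(b) *There is a frequency with $|\omega|=R$ and $|\zeta(\omega)|\le9\varepsilon$.*

*Consequently, a monotone family with $m<d$ has a blind frequency on every sphere $|\omega|=R\in(0,\pi]$. For $q=1$, the least size of a monotone faithful family, and of a monotone elliptic family, is $d$.*

*Proof.* Suppose that (b) fails, and let
$$
\Omega:=\{\omega\in\mathbb R^d:|\omega|<R,\ |\zeta(\omega)|<9\varepsilon\}.
$$
By (1), this is a symmetric open neighborhood of $0$. Its closure misses the sphere $|\omega|=R$, so $|\zeta|=9\varepsilon$ on $\partial\Omega$. The Borsuk–Ulam theorem gives $\omega^*\in\partial\Omega$ with $\operatorname{Im}\zeta(\omega^*)=0$.

A nearest grid frequency $\omega$ is within $\pi\sqrt d/N$ of $\omega^*$. Therefore
$$
8\varepsilon\le|\zeta(\omega)|\le10\varepsilon\le\tfrac18,\qquad|\operatorname{Im}\zeta(\omega)|\le\varepsilon .
$$
In particular $\omega\ne0$ in $\mathbb T^d$. Lemma 4.1(i) and (4) give (a).

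For a monotone family, (a) is impossible by Lemma 2.3 and (4). Taking $\widetilde A=I$ and letting $N\to\infty$ in (b) gives $\min_{|\omega|=R}|\zeta(\omega)|=0$. Corollary 3.3 supplies the matching upper bound. ∎

Alternative (b) has a direct meaning. By (2), $(1+t)|\delta(t,\gamma)|\le|\gamma-1|\max(1,1/|\gamma|)$. The nearest grid sinusoid therefore satisfies $D(\lambda)\le12\varepsilon\|\widetilde x_\lambda\|_2$ for every $\lambda$. Its wavelength may be only a few pixels, yet the rule detects a fraction $O(1/N)$ of it.

### 4.3 The threshold 3, and why no redesign lowers it

On a given grid, let $\Lambda$ be the infimum of all $\bar\lambda>0$ such that $\Phi$ is nonincreasing on $(\bar\lambda,\infty)$ for every $b$. This is the best data-independent threshold.

**Theorem 4.3 (Universal threshold).** *Let $q=1$, and fix a faithful family with $m<d$. Let $\widetilde A$ be periodic convolution with a fixed summable kernel of unit mass.*

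(i) *If $L=I$, then $\liminf_{N\to\infty}\Lambda\ge3$. If also $|\nu|\le1$ and all $|\gamma_l|\le1$, then $\Lambda\to3$.*

(ii) *If $L=\nabla$, then $\Lambda\to\infty$ as $N\to\infty$.*

*Proof.* For small $R>0$, the Borsuk–Ulam theorem gives $\omega_R$ with $|\omega_R|=R$ and $\zeta(\omega_R)$ real. This vector is nonzero by faithfulness, and tends to zero with $R$.

Fix $1<t_1<t_2<3$. The function $(t-1)/(1+t)^2$ increases strictly on $(1,3)$. By Lemma 4.1(ii), $f_{\omega_R}(t_1)<f_{\omega_R}(t_2)$ for all small $R$. For large $N$, this inequality persists at a grid frequency nearest to $\omega_R$. By (4),
$$
\liminf_{N\to\infty}\Lambda\ge t_1\,a(\omega_R)^2/\mu(\omega_R).
$$
As $R\to0$, we have $a(\omega_R)\to1$. For $L=\nabla$, also $\mu(\omega_R)\to0$, which proves (ii). For $L=I$, letting $t_1\to3$ gives the lower bound in (i).

Finally, [8, Lemmas 3.4 and 3.5] show that a mode with magnitudes $a$ and $s=a|\gamma_l|\le a$ is nonincreasing for $\lambda\mu>as+(a+s)\sqrt{as}$. This bound is at most $3$ when $a\le1$. ∎

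The theorem allows any aspect ratio. The smaller threshold $1.592$ found on a rectangular grid in [8] is thus a finite-size effect.

### 4.4 Other spectral filters

The count $d$ is not special to Tikhonov regularization. Let $k:[0,\infty)\to[0,1]$ be nonincreasing with $0<\int k<\infty$, and put
$$
g_\lambda(z):=\int_0^\infty e^{-zs}k(\lambda s)\,ds .
$$
The choices $k(s)=e^{-s}$, $k(s)=e^{-s}\sum_{j<n}s^j/j!$ and $k=\mathbf 1_{[0,1]}$ give Tikhonov, iterated Tikhonov and asymptotic regularization [7].

**Proposition 4.4.** *Let $q=1$ and $L=I$, and replace $x_\lambda(B)$ by $g_\lambda(B^*B)B^*b$. The axis family remains monotone. No family with $m<d$ and $\zeta(\omega)\ne0$ for all $\omega\ne0$ is monotone.*

See Appendix A.1 for the proof.

## 5 Images with several channels

With several channels, a perturbation can create phase by rotating one channel into another. This weakens the obstruction of Section 4 but does not always remove it.

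### 5.1 Faithful families: the parity of the channel count

**Theorem 5.1.** *The least size of a monotone faithful family is*
$$
\begin{cases}d,&q=1,\\1,&q\text{ even, or }d=1,\\2,&q\ge3\text{ odd and }d\ge2.\end{cases}
$$

The lower bounds do not assume that the symbols are normal.

*Proof.* Theorem 4.2 and Corollary 3.3 cover the cases $q=1$ and $d=1$.

*Construction.* Let $Y_1,\dots,Y_m$ be real skew-symmetric matrices with trivial common kernel. One matrix suffices for even $q$. Two suffice for odd $q\ge3$: take invertible blocks on the first and on the last $q-1$ channels. The symbols $\Gamma_l=I+u(\omega)Y_l$ are normal with spectrum in $1+i\mathbb R$. By Proposition 3.2, the family is monotone and faithful.

*A parity invariant.* Let $P:[0,\pi]\to\mathbb C\setminus\{0\}$ be continuous with $P(\pi)=\overline{P(0)}$. For a continuous argument $\alpha$ of $P$, set
$$
\chi(P):=\frac{\alpha(0)+\alpha(\pi)}{2\pi}\bmod2 .
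$$
The fraction is an integer, and another choice of $\alpha$ changes it by an even integer. The value $\chi(P)$ is additive under products, and is unchanged by conjugation or by continuous deformation within this class. Also $\chi(1)=0$ and $\chi(-1)=1$.

*Lower bound.* Let $d\ge2$, and suppose that a single perturbation is monotone and faithful. Choose $0<R<\pi$ so that $\Gamma$ is invertible for $|\omega|\le R$. We evaluate all symbols on the half-circle
$$
\omega(\vartheta)=R(\cos\vartheta,\sin\vartheta,0,\dots,0),\qquad0\le\vartheta\le\pi .
$$
For $v\ne0$, Lemma 2.3 shows that $F(t,\omega,v)$ is positive and decreasing in $t$. Since $\Gamma$ is invertible, (2) extends continuously to $t=0$, where $F$ is also positive. Thus $\Gamma^*E-tE^*$ is invertible for every $t\ge0$. In particular, $E$ is invertible.

It follows that
$$
P_s:=\det\bigl((1-s)\Gamma^*E-sE^*\bigr),\qquad0\le s\le1,
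$$
never vanishes. By (1), $P_s(\pi)=\overline{P_s(0)}$, so $\chi(P_0)=\chi(P_1)$. Shrinking $R$ to zero shows that $\chi(\det\Gamma)=0$. Hence
$$
\chi(P_0)=\chi\bigl(\overline{\det\Gamma}\,\det E\bigr)=\chi(\det E),\qquad
\chi(P_1)=\chi\bigl((-1)^q\,\overline{\det E}\bigr)=q+\chi(\det E).
$$
Therefore $q$ is even. ∎

### 5.2 Elliptic families: Radon–Hurwitz numbers

The perturbations $I+uY_l$ differ from the identity only to second order at $\omega=0$. They are not elliptic, so the gradient bound of Corollary 3.3 is lost. Keeping it leads to a problem in linear algebra.

**Definition 5.2.** A *nonsingular symmetric system* of type $(d,q,m)$ consists of linear maps $H_1,\dots,H_m$ from $\mathbb R^d$ to the real symmetric $q\times q$ matrices such that $\bigcap_l\ker H_l(\xi)=\{0\}$ for every $\xi\ne0$.

Since the matrices are real, the kernels may be taken in $\mathbb R^q$ or in $\mathbb C^q$.

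For $n=2^{4\alpha+\beta}n'$ with $n'$ odd and $0\le\beta\le3$, the Radon–Hurwitz number is $\mathrm{RH}(n):=8\alpha+2^\beta$. Put
$$
h(q):=1\quad(q\text{ odd}),\qquad h(q):=\mathrm{RH}(q/2)+1\quad(q\text{ even}).
$$
We use three classical facts [1, 2, 3].

- **(F1)** A linear space of real $n\times n$ matrices whose nonzero elements are invertible has dimension at most $\mathrm{RH}(n)$.
- **(F2)** Such a space of real symmetric $q\times q$ matrices has dimension at most $h(q)$.
- **(F3)** There are real symmetric $q\times q$ matrices $G_1,\dots,G_{h(q)}$ with $G_iG_j+G_jG_i=2\delta_{ij}I$.

For odd $q$, (F3) holds with $G_1=I$. For even $q$, take a Hurwitz–Radon linear family of $(q/2)\times(q/2)$ matrices with $O(\xi)^\top O(\xi)=|\xi|^2I$, $\xi\in\mathbb R^{\mathrm{RH}(q/2)}$. The $G_j$ are then the coefficients of $\begin{pmatrix}sI&O(\xi)\\O(\xi)^\top&-sI\end{pmatrix}$, whose square is $(s^2+|\xi|^2)I$.

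**Theorem 5.3 (Monotone elliptic families).**

(i) *A single monotone elliptic perturbation exists if and only if $d\le h(q)$.*

(ii) *If a monotone elliptic family of size $m$ exists, so does a nonsingular symmetric system of type $(d,q,m)$. The converse holds for $(d,q,m)\ne(16,8,2)$.*

(iii) *For all $d$ and $q$, the least size $m_{\rm ell}$ of a monotone elliptic family satisfies*
$$
\Bigl\lceil\frac dq\Bigr\rceil\le m_{\rm ell}\le\min\Bigl\{\Bigl\lceil\frac{d+q-1}q\Bigr\rceil,\Bigl\lceil\frac d{h(q)}\Bigr\rceil\Bigr\}.
$$

*The families constructed are admissible and have nearest-neighbor stencils. In particular, they satisfy $D(\lambda)\ge(\kappa/M)\|\nabla\widetilde x_\lambda\|_2$ on every grid.*

*Proof.* *Necessity.* Let $B_l(\xi):=\sum_r(r\cdot\xi)K_{l,r}$, a real matrix linear in $\xi$. Then $E_l(s\xi)=-isB_l(\xi)+O(s^2)$, and (2) gives
$$
\lim_{s\to0}s^{-2}F(t,s\xi,v)=(1+t)^{-4}\sum_l\bigl|(B_l(\xi)+tB_l(\xi)^\top)v\bigr|^2 .\tag{5}
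$$
By Lemma 2.3, the right side is nonincreasing in $t$. Ellipticity gives $\sum_l|B_l(\xi)^\top v|^2\ge\kappa^2|\xi|^2|v|^2$.

Set $H_l:=B_l+B_l^\top$, and suppose that $H_l(\xi)v=0$ for all $l$, with $\xi,v\ne0$. Then (5) is a positive multiple of $(t-1)^2/(1+t)^4$, which increases on $(1,3)$. This contradiction shows that the $H_l$ form a nonsingular symmetric system.

For $m=1$, (F2) now gives $d\le h(q)$. In general, for a fixed real $v\ne0$ the map $\xi\mapsto(H_l(\xi)v)_l$ is injective, so
$$
d\le mq.\tag{6}
$$

*Construction for $d\le m\,h(q)$.* Divide the coordinates into $m$ groups, possibly empty, of size at most $h(q)$. Within a group $\mathcal I$, assign distinct matrices $G_j$ from (F3). With $u_{\mathcal I}:=\sum_{j\in\mathcal I}u_j$, set
$$
\Gamma_{\mathcal I}(\omega):=(1-u_{\mathcal I})I-\frac i2\sum_{j\in\mathcal I}\sin\omega_j\,G_j .\tag{7}
$$
This is the symbol of a real nearest-neighbor stencil that preserves constants, and it is normal. Since $\frac14\sin^2\omega_j=u_j-u_j^2$, its eigenvalues $\gamma$ satisfy
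$$
\operatorname{Re}\gamma=1-u_{\mathcal I}\le1,\qquad(\operatorname{Im}\gamma)^2=u_{\mathcal I}-\sum_{j\in\mathcal I}u_j^2 .
$$
Consequently,
$$
|\gamma|^2-\operatorname{Re}\gamma=|1-\gamma|^2-u_{\mathcal I}=u_{\mathcal I}^2-\sum_{j\in\mathcal I}u_j^2\ge0 .\tag{8}
$$
The family is admissible, and summing over the groups gives ellipticity with $\kappa=\frac12$.

This proves (i), the first half of (ii), and the bounds $\lceil d/q\rceil\le m_{\rm ell}\le\lceil d/h(q)\rceil$. The converse in (ii) and the remaining bound are proved in Appendix A.2. ∎

The symbol $2(I-\Gamma_{\mathcal I})$ is that of Wilson's lattice Dirac operator [12], and (8) is a form of its known free-field bound; see [11]. For one coordinate and $G_j=I$, (7) is the axis half-pixel shift.

## 6 Conclusion

For grayscale images, and within the class of perturbations considered here, the two shortcomings seen in [8] cannot both be removed by a better choice of a single perturbation. In the plane, one additional model removes both. Using the horizontal and vertical half-pixel shifts separately gives a unique root without a certificate, and the target then bounds the full gradient of the surrogate reconstruction.

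The lower bounds concern worst-case data, so they are consistent with the success of the certificate on the images tested in [8]. The count of faithful families is complete. The count of elliptic families is exact for $d\le4$, for $q\le2$, and whenever it equals one. In the remaining cases Theorem 5.3 leaves at most two consecutive values. Except for $(d,q)=(16,8)$, the choice between them is exactly the existence problem of Definition 5.2.

## Appendix A. Supporting analysis

### A.1 Proof of Proposition 4.4

**The axis family.** An axis multiplier satisfies $\operatorname{Re}\gamma=|\gamma|^2=:\rho^2\le1$. Its modal coefficient is
$$
a^2\bigl|g_\lambda(a^2)-\bar\gamma\,g_\lambda(a^2\rho^2)\bigr|^2
=a^2(1-\rho^2)g_\lambda(a^2)^2+a^2\rho^2\bigl(g_\lambda(a^2\rho^2)-g_\lambda(a^2)\bigr)^2 .
$$
Both $g_\lambda(a^2)$ and the difference in the last term are integrals of $k(\lambda s)$ against nonnegative functions of $s$. They are therefore nonnegative and nonincreasing in $\lambda$.

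**Fewer perturbations.** Let $w(s):=s\,g_1(s^2)$. This function is smooth and positive on $(0,\infty)$, and $w(s)\le\min(s\int k,\,1/s)$. It has a maximum at some $s_0>0$, so there is $s_1<s_0$ with $w'(s_1)>0=w'(s_0)$.

Take $\widetilde A=I$ and the frequencies $\omega_R$ from the proof of Theorem 4.3. For real $\gamma>0$, we have $\gamma g_\lambda(\gamma^2)=\lambda^{-1/2}w(\gamma\lambda^{-1/2})$. As $R\to0$, the modal discrepancy at $\omega_R$, divided by $|\zeta(\omega_R)|$, thus tends to $\lambda^{-1}|w'(\lambda^{-1/2})|$.

For small $R$, the modal discrepancy is therefore larger at $\lambda=s_1^{-2}$ than at the smaller parameter $s_0^{-2}$. By continuity, the same holds at a nearby grid frequency on a fine grid. The corresponding sinusoid violates monotonicity. ∎

### A.2 Completion of the proof of Theorem 5.3

Suppose that a nonsingular symmetric system of type $(d,q,m)$ exists. Then (6) holds. If $m=1$ or $q=1$, (F2) or (6) gives $d\le m\,h(q)$, and (7) applies. Assume from now on that $m,q\ge2$.

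**From a system to a stencil.** For a nonsingular symmetric system $H$ and real skew-symmetric matrices $Y_l$, define the Hermitian matrices
$$
\mathcal H_l(\omega):=H_l(\sin\omega)+i\,u(\omega)Y_l,\qquad\sin\omega:=(\sin\omega_j)_{j=1}^d .
$$
Then $\Gamma_l:=I-i\mathcal H_l$ is the symbol of a real nearest-neighbor stencil that preserves constants. Its spectrum lies in $1+i\mathbb R$, so the family is admissible. Near $\omega=0$,
$$
\Bigl(\sum_l|\mathcal H_l(\omega)v|^2\Bigr)^{1/2}\ge(c|\omega|-C|\omega|^2)|v|,\qquad c>0 .
$$
By compactness, the family is elliptic provided that
$$
\bigcap_l\ker\mathcal H_l(\omega)=\{0\}\qquad\text{for all }\omega\in\mathbb T^d\setminus\{0\}.\tag{9}
$$

**A generic choice.** Suppose that
$$
d<mq+(m-2)(q-1).\tag{10}
$$
Let $\mathcal P$ be the vector space of all pairs $(H,Y)$, without the nonsingularity condition. Let $\mathcal U\subset\mathcal P$ consist of the pairs for which $H$ is nonsingular and the $Y_l$ have trivial common kernel. This set is open. It is nonempty because $m,q\ge2$, by the choice of $Y_l$ in Theorem 5.1. Every pair in $\mathcal U$ satisfies (9) at the frequencies with $\sin\omega=0$.

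If $\sin\omega\ne0$, the linear map $(H,Y)\mapsto(\mathcal H_l(\omega))_l$ is onto the $m$-tuples of Hermitian matrices. The Hermitian matrices annihilating a given complex line have real codimension $q^2-(q-1)^2=2q-1$. Hence the set
$$
\{(\omega,[v],H,Y):\ \sin\omega\ne0,\ [v]\in\mathbb{CP}^{q-1},\ \mathcal H_l(\omega)v=0\text{ for all }l\}
$$
is a smooth vector bundle over the pairs $(\omega,[v])$. Its dimension is
$$
d+2(q-1)+\dim\mathcal P-m(2q-1),
$$
which is less than $\dim\mathcal P$ by (10). Its projection to $\mathcal P$ has measure zero. Almost every pair in $\mathcal U$ therefore satisfies (9).

**The borderline cases.** By (6), condition (10) can fail only if $m=2$ and $d=2q$. For each real $v\ne0$, the map $\xi\mapsto(H_1(\xi)v,H_2(\xi)v)$ is then an invertible $2q\times2q$ matrix, depending linearly on $v$. By (F1), $q\le\mathrm{RH}(2q)$. Since $\mathrm{RH}(n)\le2\log_2n+2$, we have $q\le10$, and inspection leaves $q\in\{2,4,8\}$.

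For $q=2$, construction (7) applies because $h(2)=2$. The case $q=8$ is the excluded triple. For $q=4$, identify $\mathbb R^8$ with $\mathbb C^4$ and put
$$
Z_1=\begin{pmatrix}z_1&z_3\\z_3&\bar z_2\end{pmatrix},\qquad
Z_2=\begin{pmatrix}z_2&z_4\\z_4&-\bar z_1\end{pmatrix},\qquad
H_l=\begin{pmatrix}\operatorname{Re}Z_l&\operatorname{Im}Z_l\\\operatorname{Im}Z_l&-\operatorname{Re}Z_l\end{pmatrix}.
$$
The symmetric matrix $H_l$ represents the map $y\mapsto Z_l\bar y$ on $\mathbb C^2$. If $Z_1y=Z_2y=0$ with $y\ne0$, eliminating $z_3$ and $z_4$ gives
$$
z_1y_1^2-\bar z_2y_2^2=0,\qquad z_2y_1^2+\bar z_1y_2^2=0 .
$$
The determinant $|z_1|^2+|z_2|^2$ must vanish, and then $z_3=z_4=0$ as well. The system is thus nonsingular.

Let $Y_1=Y_2$ be the real matrix of multiplication by $i$ on $\mathbb C^2$. It anticommutes with both $H_l$. Hence $\mathcal H_l^2=H_l(\sin\omega)^2+u^2I$, and (9) holds. This proves the converse in (ii).

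**The remaining bound.** Let $m=\lceil(d+q-1)/q\rceil$, with $d$ and $q$ now arbitrary. For unit vectors $\xi\in\mathbb R^d$ and $v\in\mathbb R^q$, the equations $H_l(\xi)v=0$ impose $mq$ independent linear conditions on $H$. The pairs $(\xi,v)$ form a manifold of dimension $d+q-2<mq$. The same dimension count shows that almost every $H$ is nonsingular.

For $(d,q)=(16,8)$ this choice gives $m=3$, so the excluded triple does not occur. Part (ii) now completes (iii). ∎
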